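\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\title{Barriers to Poisson-Ratio-Robust Solvers for a Stabilized
Discretization of the Poroelastic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known block preconditioners for the bubble-stabilized P1-RT0-P0
discretization of Biot's model have optimal cost if the elasticity block has a
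fast preconditioner that is robust in the Lam\'e parameter $\lambda$. We show
that, with exact integration, this requirement contains the general problem of
solving linear systems. Every nonsingular dense $n\times n$ system, and every
nonsingular nearest-neighbor system on an $n\times n$ grid, reduces to
constant-coefficient Biot or elasticity systems on a quasi-uniform
triangulation of the unit square with $O(n^2)$ elements. Here $\lambda$ is
polynomial in $n$ and in the condition number. The meshes are arbitrarily small
perturbations of the criss-cross mesh, and linear elements do not lock on them.
Consequently, in two dimensions, $\lambda$-robust solvers have the same
complexity exponent as solvers for arbitrary grid systems, and the exponent of
nested dissection is optimal unless dense systems can be solved faster than
matrices can be multiplied. We also prove an unconditional bound on uniform
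meshes in two and three dimensions. Every symmetric positive definite V-cycle
with local smoothers and transfers leaves the elasticity block with condition
number at least $c\min\{(\lambda/\mu)^{1/2},h^{-1}\}$, and no monolithic V-cycle
of this local kind contracts uniformly in the natural norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Biot's quasi-static model describes an elastic porous solid saturated by a
Newtonian fluid. In a homogeneous and isotropic medium, the displacement $u$,
the pore pressure $p$, and the Darcy velocity $w$ satisfy
\begin{align*}
\text{equilibrium:}&& -\ddiv\big(2\mu\varepsilon(u)+\lambda\ddiv u\,I\big)
 +\alpha\nabla p&=f_u,\\
\text{mass balance:}&& \partial_t\big(M^{-1}p+\alpha\ddiv u\big)+\ddiv w&=f_p,\\
\text{Darcy's law:}&& k^{-1}w+\nabla p&=f_w.
\end{align*}
Here $\lambda$ and $\mu$ are the Lam\'e coefficients, $\alpha$ is the
Biot--Willis constant, $M$ is the Biot modulus, and $k$ is the permeability
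divided by the viscosity. In applications $k$ can be tiny, and the Poisson ratio
can be close to $1/2$, so that $\lambda\gg\mu$. The goal of solver design is a
cost that is nearly proportional to the number of unknowns for all values of
these parameters.

Rodrigo et al.\ \cite{Rodrigo} stabilized the P1-RT0-P0 discretization with
face bubbles that can be condensed. Adler et al.\ \cite{Adler} built block
preconditioners for the full and the condensed systems. Their bounds are
independent of all parameters, provided that each diagonal block has a
spectrally equivalent preconditioner whose constants are also independent of the
parameters. For the elasticity block they suggest standard multigrid. Adler, He,
Hu, MacLachlan, and Ohm \cite{Mono} later observed that the inner iteration, and
monolithic multigrid with Vanka or inexact Braess--Sarazin relaxation,
deteriorate as $\lambda\to\infty$. They attributed this to the lack of a local
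basis of divergence-free functions, and they changed the discretization by
reduced quadrature. The existing robust solvers for nearly incompressible
elasticity likewise rely on a stable Stokes pair or on a local splitting of the
kernel of the divergence \cite{AHLZ,Farrell,Schoeberl}. These conditions are
sufficient ones. They leave open whether some other method solves the original
discretization at optimal cost.

In this work, we show that such a method would be a fast solver for all linear
systems. There are two main results, both for exact integration and constant
coefficients.
\begin{enumerate}
\item \emph{Universality in two dimensions} (Theorem~\ref{thm:main} and
Corollary~\ref{cor:equiv}). An arbitrary dense or grid system can be stored in
small displacements of the cell centers of a criss-cross mesh. Solving the Biot
system, or only its elasticity block, for a polynomially large $\lambda$ then
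solves the stored system. A solver that takes $N^{a}$ operations on $N$ elements,
up to logarithms of $N$, $\lambda$, and the tolerance, exists if and only if one
exists for all grid systems. It solves dense $n\times n$ systems in $n^{2a}$
operations, up to logarithms. The same reduction applies to plain linear
elements, and these do not lock on the meshes used.
\item \emph{An unconditional bound in two and three dimensions}
(Theorem~\ref{thm:rank} and Corollary~\ref{cor:V}). On the standard uniform mesh,
no preconditioner with bounded far-field rank is robust in both $\lambda$ and
$h$. This class contains every V-cycle whose components are local, however their
entries are chosen.
\end{enumerate}
The first result also shows what the stabilization achieves. Without it, the
same barrier arises at a fixed Poisson ratio in the limit $k\to0$, $M\to\infty$
(Theorem~\ref{thm:unstab}).

Completeness results for structured linear systems go back to Kyng and Zhang
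\cite{KZ}, who treated trusses and multicommodity problems. We follow their
general strategy of simulating equations by small gadgets. Augenstein
\cite{Aug} has recently shown that Maxwell's equations are universal for sparse
linear algebra. In contrast, scalar elliptic finite-element systems on
well-shaped meshes can be solved in nearly linear time \cite{BHV}. The systems
below come from a coercive problem with constant coefficients on a square, with
a quasi-uniform mesh. Only the vertex positions carry information. We know of no
earlier hardness result in this setting.

Several ingredients are classical. The behavior of the divergence constraint on
criss-cross meshes was found in \cite{NPR}. Divergence-free piecewise linear
fields are curls of $C^1$ quadratic splines, whose dimension has been known to
depend on the geometry since the example of Morgan and Scott (see \cite{LS}).
Qiu \cite{Qiu} uses transport and crossing blocks to construct counterexamples
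for $C^1$ cubic splines. The relation \eqref{eq:program} below has the form of
Duffin's discrete Cauchy--Riemann equation \cite{Duffin}, with weights of
arbitrary sign. Far-field rank was studied as an obstruction for the Helmholtz
equation in \cite{EZ}.

Section~\ref{sec:disc} recalls the discretization. Section~\ref{sec:univ}
contains the reduction and its consequences, and Section~\ref{sec:prec} treats
multilevel preconditioners. Conclusions are drawn in Section~\ref{sec:conc}. The
construction of the meshes is carried out in the appendices.

\section{Three-Field Formulation and its Discretization}\label{sec:disc}

Let $\Omega=(0,1)^d$, $d=2,3$. Let $\Gamma_c$ be the union of some, but not all,
of its sides. On $\Gamma_c$ we impose $u=0$ and $w\cdot\bm n=0$, and elsewhere
natural conditions. Write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ and
$|\cdot|_1$ for the Euclidean and $\ell^1$ norms of vectors, and
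\[
a(u,v)=2\mu(\varepsilon(u),\varepsilon(v))+\lambda(\ddiv u,\ddiv v).
\]
On a simplicial mesh, the displacement space is $V_h=V_{h,1}\oplus V_b$, and we
split $v=v_l+v_b$ accordingly. The space $V_{h,1}$ consists of the continuous
piecewise linear fields. The space $V_b$ has one bubble per face (per edge if
$d=2$), namely a unit normal times the product of the barycentric coordinates of
the vertices of that face. The pressure space $Q_h$ is piecewise constant, and
the velocity space is the lowest-order Raviart--Thomas space. We use the standard
bases, scaled to have size of order one.

Let $A_u$ be the matrix of $a$ on $V_h$, with blocks $A_{bb}$, $A_{bl}$,
$A_{ll}$. One backward Euler step of length $\tau$ leads to
\begin{equation}\label{eq:A}
\cA=\begin{pmatrix}
A_u&\alpha B_u^T&0\\
-\alpha B_u&M^{-1}M_p&-\tau B_w\\
0&\tau B_w^T&\tau M_w
\end{pmatrix}.
\end{equation}
Here $B_u$ and $B_w$ represent $-(\ddiv\,\cdot\,,q)$, $M_p$ is the pressure mass
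matrix, and $M_w$ represents $k^{-1}(w,\cdot)$. Replacing $A_{bb}$ by
$D_{bb}=(d+1)\diag(A_{bb})$ gives $A_u^D$ and $\cA^D$. Eliminating the bubbles
from these gives the Schur complements $A_u^E$ and $\cA^E$. We call
\[
A_{ll},\ A_u,\ A_u^D,\ A_u^E\quad\text{the \emph{elasticity matrices}},\qquad
\cA,\ \cA^D,\ \cA^E\quad\text{the \emph{Biot matrices}}.
\]
Each element carries at most $d+1$ bubbles, so $D_{bb}\ge A_{bb}$ by the
Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:order}
\|v\|_{A_u^D}^2\ge a(v,v),\qquad
\|v_l\|_{A_u^E}^2=\min_{v_b}\|v_l+v_b\|_{A_u^D}^2\le a(v_l,v_l).
\end{equation}

Section~\ref{sec:prec} uses the well-posedness results of \cite{Rodrigo} and
\cite[Section~3]{Adler}. Put $c_p^{-1}=\alpha^2/(\lambda+2\mu/d)+1/M$. For
$\cM=\cA$, define
\[
\cD=\diag\big(A_u,\ c_p^{-1}M_p,\ \tau M_w+\tau^2c_pB_w^TM_p^{-1}B_w\big).
\]
For $\cM=\cA^D$, replace the first block by $A_u^D$. For $\cM=\cA^E$, replace it
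by $A_u^E$ and add $\alpha^2B_bD_{bb}^{-1}B_b^T$ to the second block, where $B_b$
is the bubble part of $B_u$. On shape-regular meshes,
\begin{equation}\label{eq:wp}
\gamma\|\bm x\|_{\cD}\le\|\cM\bm x\|_{\cD^{-1}}\le\varsigma\|\bm x\|_{\cD},
\end{equation}
with $\gamma,\varsigma>0$ independent of $h$, $\tau$, and the physical
parameters.

\section{Universality}\label{sec:univ}

In this section $d=2$. Cost is the number of operations on real numbers, with
square roots allowed for the unit normals. We first describe the systems to be
encoded and the meshes that encode them.

\subsection{Layouts and Meshes}

\begin{definition}
A \emph{layout of size $n$} of a matrix $G$ assigns subsets of
$\{0,\dots,n-1\}^2$ to its columns and rows, as follows.
\begin{itemize}
\item Each column gets a vertical segment $J=\{j\}\times\{i_0,\dots,i_1\}$, with
$j$ odd and $i_0<i_1$ even. These segments are pairwise disjoint.
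\item Each row gets a horizontal segment $I=\{j_0,\dots,j_1\}\times\{i\}$, with
$i$ odd and $j_0<j_1$ even. These segments are pairwise disjoint.
\item Identifying rows and columns with their segments, $G_{IJ}=0$ unless $I$ and
$J$ meet.
\end{itemize}
\end{definition}

A \emph{grid matrix} of multiplicity $\nu$ on an $\ell\times\ell$ grid has its
rows and columns attached to points of $\{1,\dots,\ell\}^2$, with at most $\nu$
rows and $\nu$ columns per point. An entry vanishes unless its two points differ
by at most one in each coordinate. No symmetry or sign condition is imposed. For
example, finite-difference Helmholtz matrices with any medium and any wavenumber
are grid matrices.

\begin{lemma}\label{lem:layout}
Every $\ell\times\ell$ matrix has a layout of size $2\ell+1$. Every grid matrix
as above has a layout of size $(6\nu+2)(\ell+2)$.
\end{lemma}
\begin{proof}
In the first case, use segments that run from $0$ to $2\ell$. In the second
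case, put $L=6\nu+2$. Give column number $r\in\{0,\dots,\nu-1\}$ at the point
$(s,t)$ the segment with
\[
j=Ls+6r+2(t\bmod 3)+1,\qquad i_0=L(t-1),\qquad i_1=L(t+2)-2.
\]
Treat the rows in the same way with the two coordinates exchanged. Parallel
segments on the same line have different indices that are congruent modulo $3$,
so they are disjoint. A row and a column attached to equal or neighboring points
meet.
\end{proof}

\begin{definition}\label{def:mesh}
Let $m$ be a multiple of $8$, and divide $\Omega$ into square \emph{cells} of
side $h=1/m$. Split each cell into four triangles by joining its corners to a
point called its \emph{center}. The mesh is a \emph{$\rho$-perturbed criss-cross
mesh} if
\begin{itemize}
\item each center differs from the midpoint of its cell by at most $2\rho h$ in
each coordinate, and
\item the center is the midpoint in each cell cut by a diagonal of the coarser
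grid of squares of side $4h$.
\end{itemize}
\end{definition}

Throughout, $0<\rho\le\rho_0$, where $\rho_0\le1/8$ is a small absolute constant.
These meshes are quasi-uniform, and their angles are as close to $45^\circ$ and
$90^\circ$ as we wish. They also do not lock.

\begin{proposition}\label{prop:nolock}
On a $\rho$-perturbed criss-cross mesh, every $u\in H^2(\Omega)^2$ that vanishes
on $\Gamma_c$ has an approximation $\Pi u\in V_{h,1}$ with
\[
a(u-\Pi u,u-\Pi u)\le Ch^2\big(\mu|u|_{H^2}^2+\lambda|\ddiv u|_{H^1}^2\big),
\]
where $C$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{app:B}. The next proposition is the core of the
paper. It says that the single equation $\ddiv v=g$ on such a mesh can simulate
any system $Gx=b$, with only polynomial loss of accuracy. Its proof is in
Appendix~\ref{app:A}.

\begin{proposition}\label{prop:embed}
Let $G$ have a layout of size $n$, and let $\|G\|_1\le1/2$. There are a
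$\rho$-perturbed criss-cross mesh with $m\le4n+16$, a linear map
$b\mapsto g_b\in Q_h$, and a linear map $X$ on $V_h$ with the following
properties, where $C$ depends only on $\rho$.
\begin{enumerate}
\item[(a)] $\|g_b\|\le C|b|_1$.
\item[(b)] For each $x$ there is $v_x\in V_{h,1}$, zero on $\partial\Omega$, with
$\ddiv v_x=g_{Gx}$ and $\|\nabla v_x\|\le Cn^3|x|_1$.
\item[(c)] $|GXv-b|_1\le Cn^4\|\ddiv v-g_b\|$ for all $v\in V_h$ and all $b$.
\end{enumerate}
The mesh, $g_b$, and $Xv$ can each be computed in $O(n^2)$ operations.
\end{proposition}

\subsection{Stabilized System}

\begin{theorem}\label{thm:main}
Fix $\mu,\alpha,M,k,\tau>0$ and $\rho$. There is a constant $C_0$ with the
following property. Let $G$ be nonsingular, with a layout of size $n$,
$\|G\|_1\le1/2$, and $\|G^{-1}\|_1\le\kappa$. Let $\cM$ be any of the elasticity
or Biot matrices on the mesh of Proposition~\ref{prop:embed}, with
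\[
\lambda\ge C_0n^{14}\kappa^2 .
\]
For every $b$ there is a right-hand side $\bm f$ such that any $\tilde{\bm x}$
with $|\cM\tilde{\bm x}-\bm f|\le\lambda^{-1}|\bm f|$ determines a vector
$\tilde x$ with
\[
|G\tilde x-b|_1\le\tfrac12|b|_1 .
\]
Computing $\bm f$ from $b$, and $\tilde x$ from $\tilde{\bm x}$, takes $O(n^2)$
operations.
\end{theorem}

\begin{proof}
Put $x=G^{-1}b$ and $g=g_b$. First let $\cM$ be an uncondensed matrix. Take
\[
\bm f=\big(\lambda(g,\ddiv\,\cdot\,),\ \alpha(g,\cdot),\ 0\big),
\]
keeping only the first component for an elasticity matrix. Then
$|\bm f|\le C\lambda\|g\|$, so the residual $\bm r=\cM\tilde{\bm x}-\bm f$
satisfies $|\bm r|\le C|b|_1$.

Let $\bm e=\tilde{\bm x}-(v_x,0,0)$. The field $v_x$ has no bubble part, so the
replacement of $A_{bb}$ by $D_{bb}$ does not affect it. Since $\ddiv v_x=g$,
\[
\cM\bm e=\bm r-\big(2\mu(\varepsilon(v_x),\varepsilon(\cdot)),0,0\big).
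\]
The coupling between the fields in \eqref{eq:A} is skew-symmetric. With
\eqref{eq:order} and the Korn and Poincar\'e inequalities, this gives
\begin{equation}\label{eq:energy}
E^2:=\bm e^T\cM\bm e\ge a(e_u,e_u)+M^{-1}\|e_p\|^2+\tau k^{-1}\|e_w\|^2
\ge ch^2|\bm e|^2 .
\end{equation}
Testing the error equation with $\bm e$ and using
Proposition~\ref{prop:embed}(b), we obtain
\[
E\le Ch^{-1}|\bm r|+C\|\nabla v_x\|\le Cn^3\kappa|b|_1 .
\]
Let $\tilde u$ be the displacement part of $\tilde{\bm x}$. Then
$\lambda^{1/2}\|\ddiv\tilde u-g\|=\lambda^{1/2}\|\ddiv e_u\|\le E$. By
Proposition~\ref{prop:embed}(c), the vector $\tilde x=X\tilde u$ satisfies
\[
|G\tilde x-b|_1\le Cn^7\kappa\lambda^{-1/2}|b|_1\le\tfrac12|b|_1
\]
if $C_0$ is large enough.

For $A_u^E$ and $\cA^E$, use the condensed form of the same right-hand side. Its
norm is at most $C\lambda\|g\|$, because $D_{bb}\ge c\lambda I$ and the blocks
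that couple to the bubbles have norm at most $C\lambda$. Recover the bubbles by
back substitution. The resulting vector has the same residual in the uncondensed
system, padded by zeros, and the argument above applies to it.
\end{proof}

We now translate this into complexity. Say that a class of systems can be
\emph{solved with exponent $a$} if some algorithm reaches any relative residual
$\epsilon<1/2$ in $O(N^a\log^{c}(N\theta/\epsilon))$ operations, for some $c$.
For finite-element matrices, $N$ is the number of elements and
$\theta=2+\lambda$, where $\lambda\ge0$ is arbitrary and the other parameters are
fixed. For nonsingular grid matrices, $N$ is the number of grid points and
$\theta\ge2$ is a given bound on the condition number. The operation count
includes any setup. Let $\omega$ be the exponent of matrix multiplication.

\begin{corollary}\label{cor:equiv}
Let $a\ge1$, fix $\rho$, and fix one of the seven kinds of elasticity or Biot
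matrices. The following are equivalent.
\begin{enumerate}
\item[(i)] Systems of this kind on $\rho$-perturbed criss-cross meshes can be
solved with exponent $a$.
\item[(ii)] Systems of this kind can be solved with exponent $a$ on every
shape-regular, quasi-uniform family of triangulations of the square.
\item[(iii)] For every $\nu$, grid systems of multiplicity $\nu$ can be solved
with exponent $a$.
\end{enumerate}
These statements hold for every $a>\omega/2$. If they hold for $a$, then every
dense $\ell\times\ell$ system with condition number at most $\theta$ can be
solved to relative residual $\epsilon$ in
$O(\ell^{2a}\log^c(\ell\theta/\epsilon))$ operations, for some $c$.
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). Assume (i). Scale a dense or grid matrix so that
$\|G\|_1=1/2$, and lay it out by Lemma~\ref{lem:layout}. Each use of
Theorem~\ref{thm:main} halves the residual, and a product with $G$ costs
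$O(n^2)$. Iterative refinement therefore needs $O(\log(n/\epsilon))$ solves on
$O(n^2)$ elements, with $\log\lambda=O(\log(n\theta))$. This proves (iii) and the
last assertion.

Assume (iii). Attaching each unknown to the nearest point of a grid of spacing
$Ch$ turns $\cM$ into a grid matrix of bounded multiplicity. Its norm is at most
$C(1+\lambda)$. By \eqref{eq:energy}, its inverse has norm at most $Ch^{-2}$. This
includes the condensed matrices, whose inverses are submatrices of the
uncondensed inverses. Thus (ii) holds.

Finally, nested dissection \cite{George,LRT} with fast matrix multiplication,
applied to $G^TG$, has a cost $T(\ell)$ on an $\ell\times\ell$ grid with
$T(\ell)\le4T(\ell/2)+O(\ell^{2a})$, for any $a>\omega/2$. This gives (iii).
\end{proof}

\begin{remark}
Suppose that the preconditioner for the elasticity block required in
\cite[Section~4.1]{Adler} could be set up and applied in nearly linear time on
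quasi-uniform meshes, with constants independent of $\lambda$. The conjugate
gradient method would then give (ii) with $a=1$, and dense systems could be
solved in nearly quadratic time. The best known exponent for dense systems of
polynomial condition number is $\omega$, and Bafna and Vyas \cite{BV} derive its
optimality from a conjecture on computing the rank. If it is optimal, then the
infimum of the exponents in Corollary~\ref{cor:equiv} is exactly $\omega/2$. The
recent bound $\omega\le9/4$ \cite{OpenAI} gives $\omega/2\le9/8$.
\end{remark}

\subsection{Unstabilized System}

Let $\cA^1$ be the P1-RT0-P0 matrix, that is, \eqref{eq:A} without the bubbles.
For this matrix the barrier does not need a large $\lambda$.

\begin{theorem}\label{thm:unstab}
Fix $\lambda\ge0$, $\mu,\alpha,\tau>0$, and $\rho$. There is a constant $C_0$
such that the conclusion of Theorem~\ref{thm:main} holds for $\cM=\cA^1$ with
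$M=1/k\ge C_0n^{16}\kappa^2$, and with the tolerance $M^{-1}$ in place of
$\lambda^{-1}$.
\end{theorem}

\begin{proof}
Take $\bm f=(0,\alpha(g,\cdot),0)$, and define $\bm e$, $\bm r$, and $E$ as
before. Now $|\bm r|\le CM^{-1}|b|_1$ and
$\cM\bm e=\bm r-(a(v_x,\cdot),0,0)$. Moreover,
\[
E^2=a(e_u,e_u)+M^{-1}\|e_p\|^2+\tau M\|e_w\|^2\ge cM^{-1}h^2|\bm e|^2 .
\]
Hence $E\le Cn^3\kappa|b|_1$. The pressure equation and an inverse inequality
give
\[
\alpha\|\ddiv\tilde u-g\|\le M^{-1}\|e_p\|+\tau\|\ddiv e_w\|+Cn|\bm r|
\le Cn^4\kappa M^{-1/2}|b|_1 .
\]
Proposition~\ref{prop:embed}(c) completes the proof.
\end{proof}

For bounded $\lambda/\mu$, the preconditioners of \cite{Adler} for the stabilized
system are uniform in $k$ and $M$, and their elasticity block is spectrally
equivalent to a vector Laplacian. The stabilization therefore removes the
obstruction of Theorem~\ref{thm:unstab}. It does not remove that of
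Theorem~\ref{thm:main}.

\section{Multilevel Preconditioners}\label{sec:prec}

Section~\ref{sec:univ} applies to all algorithms, but it gives a superlinear
lower bound only under a hypothesis on dense systems. For the usual multilevel
methods, no hypothesis and no special mesh are needed.

Let $d=2,3$ and $\lambda\ge\mu$. Divide $\Omega$ into cubes of side $h=1/m$, and
split each cube into $d!$ simplices around its main diagonal (the Kuhn
triangulation). Locate each unknown at its vertex or at the barycenter of its
face or element. Distances are measured in the maximum norm. Put
\[
\ell_*=\min\{(\lambda/\mu)^{1/2},h^{-1}\}.
\]

\subsection{Preconditioners of Low Far-Field Rank}

\begin{definition}
A matrix has \emph{far-field rank at most $r$ at scale $L$} if the following
holds for every closed cube $K$ of side $2Lh$. The submatrix formed by the
columns located in $K$ and the rows at distance at least $Lh$ from $K$ has rank
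at most $r$.
\end{definition}

\begin{theorem}\label{thm:rank}
Let $L$ be an integer with $1\le L\le m/32$, and let $2r<L^{d-1}$. There is an
absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $A$ is an elasticity matrix, and $S$ is symmetric positive definite
with far-field rank at most $r$ at scale $L$, then
\[
\lambda_{\max}(SA)/\lambda_{\min}(SA)\ge c\,\ell_*/L .
\]
\item[(b)] If $\cM$ is a Biot matrix, and $\cS$ is nonsingular with far-field
rank at most $r$ at scale $L$, then
\[
\|\cS\cM\|_{\cD}\,\|(\cS\cM)^{-1}\|_{\cD}\ge
c\,(\gamma/\varsigma)\,(\ell_*/L)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (b), let $A$ be the first block of $\cD$. We construct two families of
loads that are far apart but have nearly the same effect. We shall compare their
$A^{-1}$ norms. Their ratio is invariant under dilation, so we use units in which
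$h=1$.

First,
\begin{equation}\label{eq:divl}
\lambda\|\ddiv v_l\|^2\le C\|v\|_A^2 .
\end{equation}
Indeed, $\ddiv v_b$ vanishes at some vertex of each element. For $d=3$ it
vanishes at all vertices. For $d=2$ it vanishes at the right angle, by
\eqref{eq:bubble}. At that vertex, $\ddiv v$ equals the constant $\ddiv v_l$.
Equivalence of norms on polynomials gives $\|\ddiv v_l\|\le C\|\ddiv v\|$, and
\eqref{eq:order} gives \eqref{eq:divl}.

For a vertex $x$, define
\[
\phi_x(v)=(v_l^1-v_l^2)(x+e_2)-(v_l^1-v_l^2)(x).
\]
Let $T_x$ and $T_x'$ be the simplices whose edge paths from $x$ take the
directions $e_1,e_2$ and $e_2,e_1$, respectively, followed by $e_3$ if $d=3$. On
a Kuhn simplex, each partial derivative is the difference along the corresponding
edge of the path. Therefore
\begin{equation}\label{eq:wire}
\phi_{x+e_1}(v)-\phi_x(v)=\ddiv v_l|_{T_x'}-\ddiv v_l|_{T_x}.
\end{equation}
Let $i_*=\lfloor m/2\rfloor$ and $Y=\{i_*,i_*+2,\dots,i_*+2L-2\}^{d-1}$. For
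$z\in\mathbb R^Y$, define the loads
\[
f_1=\sum_{y\in Y}z_y\phi_{(i_*,y)},\qquad
f_2=\sum_{y\in Y}z_y\phi_{(i_*+8L,y)} .
\]
Summing \eqref{eq:wire} over $8L$ steps and using \eqref{eq:divl}, we get
\begin{equation}\label{eq:close}
\|f_1-f_2\|_{A^{-1}}^2\le CL|z|^2/\lambda .
\end{equation}

Next, put $L'=\max\{1,\ell_*/4\}$. Let $v\in V_{h,1}$ have the value
$-z_y(1-|i-i_*|/L')_+e_1$ at the vertices $(i,y)$ with $y\in Y$, and vanish at
all other vertices. Then $f_1(v)=|z|^2$, $\|\nabla v\|^2\le CL'|z|^2$, and
$\|\ddiv v\|^2\le C|z|^2/L'$. Since $\mu L'\le\lambda/L'$, we have
$\|v\|_A^2\le a(v,v)\le C\lambda|z|^2/L'$. Thus
\begin{equation}\label{eq:large}
\|f_1\|_{A^{-1}}^2\ge c\,\ell_*|z|^2/\lambda .
\end{equation}

The loads are supported in cubes $K_1$ and $K_2$ of side $2L$ at distance $6L$
from each other. Since $2r<L^{d-1}$, we can choose $z\ne0$ such that, for
$i=1,2$, the preconditioner applied to $f_i$ vanishes at all points at distance
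at least $L$ from $K_i$.

In case (a), it follows that $f_2^TSf_1=0$. Hence
\[
\lambda_{\min}(SA)\|f_1\|_{A^{-1}}^2\le f_1^TSf_1\le(f_1-f_2)^TS(f_1-f_2)
\le\lambda_{\max}(SA)\|f_1-f_2\|_{A^{-1}}^2 ,
\]
and \eqref{eq:close} and \eqref{eq:large} give the claim.

In case (b), pad the loads with zeros. The supports of $\cS f_1$ and $\cS f_2$
are at distance at least $4$, and $\cD$ only couples unknowns at distance at most
$2$. So these vectors are $\cD$-orthogonal, and
$\|\cS f_1\|_{\cD}\le\|\cS(f_1-f_2)\|_{\cD}$. Writing $\cS=(\cS\cM)\cM^{-1}$ and
using \eqref{eq:wp}, we obtain
\[
\varsigma^{-1}\|(\cS\cM)^{-1}\|_{\cD}^{-1}\|f_1\|_{A^{-1}}
\le\gamma^{-1}\|\cS\cM\|_{\cD}\|f_1-f_2\|_{A^{-1}} .
\]
Again \eqref{eq:close} and \eqref{eq:large} give the claim.
\end{proof}

\subsection{V-Cycles}

Consider levels $l=0,\dots,J$ with scales $h_0=h$, $h_{l+1}\ge2h_l$, and
$h_J\ge1/\Lambda$. The unknowns of level $l$ are located at points, with at most
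$\Lambda$ of them in any cube of side $h_l$. A V-cycle is the matrix $S_0$
defined by
\[
S_l=R_l+R_l'-R_l'A_lR_l+(I-R_l'A_l)P_lS_{l+1}P_l'(I-A_lR_l),
\]
with $S_J$ arbitrary. We call it \emph{$\Lambda$-local} if the level matrices
$A_l$, the smoothers $R_l,R_l'$, and the transfers $P_l,P_l'$ only couple
unknowns at distance at most $\Lambda h_l$. Their entries are unrestricted and
may depend on all parameters. This allows geometric or aggregation-based
coarsening at a bounded rate, and divergence-preserving prolongations. It also
allows any fixed number of additive or multicolor patch smoothing steps,
including Vanka steps.

\begin{corollary}\label{cor:V}
There are constants $c,C>0$, depending only on $\Lambda$, $\gamma$, and
$\varsigma$, such that the following hold. Every symmetric positive definite
$\Lambda$-local V-cycle $S$ for an elasticity matrix $A$ satisfies
\[
\lambda_{\max}(SA)/\lambda_{\min}(SA)\ge c\,\ell_* .
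\]
Every $\Lambda$-local V-cycle $\cS$ for a Biot matrix $\cM$ satisfies
\[
\|I-\cS\cM\|_{\cD}\ge1-C\ell_*^{-1/2}.
\]
\end{corollary}

\begin{proof}
Unrolling the recursion down to level $j$ gives
\[
S_0=\sum_{l<j}\Pi_l(R_l+R_l'-R_l'A_lR_l)\Pi_l'+\Pi_jS_j\Pi_j' ,
\]
where $\Pi_l$ and $\Pi_l'$ only couple unknowns at distance at most
$3\Lambda h_l$. The $l$th term of the sum thus has range at most $9\Lambda h_l$.
Given $L\le m$, let $j$ be the first level with $9\Lambda h_j\ge Lh$. Then only
the last term contributes to the far field of a cube $K$ of side $2Lh$. Its
columns in $K$ factor through the unknowns of level $j$ within distance
$3\Lambda h_j$ of $K$. These lie in a cube of side $24\Lambda h_j$. So the
far-field rank is at most $r=\lceil\Lambda(24\Lambda+1)^d\rceil$ at every scale.

Apply Theorem~\ref{thm:rank} with $L=2r+1$. If $m<32L$, then $\ell_*$ is bounded
and both claims are trivial. For the second claim, note that
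$q=\|I-\cS\cM\|_{\cD}<1$ implies
$\|\cS\cM\|_{\cD}\|(\cS\cM)^{-1}\|_{\cD}\le2/(1-q)$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:V} does not cover W-cycles, line smoothers, lexicographic
Gauss--Seidel sweeps, or inner Krylov iterations. In two dimensions, these
methods are subject to Corollary~\ref{cor:equiv} if they are to work on all
quasi-uniform meshes.
\end{remark}

\section{Conclusions}\label{sec:conc}

Parameter-robust well-posedness of the stabilized P1-RT0-P0 scheme gives uniform
outer iteration counts, but it does not give a solver of optimal cost. In two
dimensions, solving the exactly integrated scheme uniformly in $\lambda$ on
quasi-uniform meshes is equivalent to solving arbitrary grid systems. This is so
even on meshes that do not lock. On uniform meshes in two and three dimensions,
no local V-cycle is robust. These results justify the change of discretization
made in \cite{Mono}: they do not apply under reduced quadrature, which keeps only
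the elementwise mean of the divergence.

The superlinear lower bound for general algorithms is conditional on the hardness
of dense systems. The exponent $14$ in Theorem~\ref{thm:main} has not been
optimized. We have not proved the analogous equivalence between tetrahedral
meshes and three-dimensional grid systems.

\appendix

\section{Proof of Proposition~\ref{prop:embed}}\label{app:A}

In two dimensions, $\|\nabla v\|$ and $\|\ddiv v-g\|$ are unchanged by a dilation
that keeps the nodal values of $v$ and rescales $g$ like $\ddiv v$. We therefore
work on $(0,m)^2$ with unit cells. In this appendix, \emph{vertex} means a point
of $\mathbb Z^2$ unless a triangle is specified. Constants may depend on $\rho$.

\subsection{The Divergence on One Cell}

Let $\delta_i$ and $\pi_i$ be the difference and the average of the two values
half a step away in direction $i$. These operators commute, and products such as
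$\delta_1\pi_2$ map functions on vertices to functions on cells and conversely.
For $v\in V_{h,1}$ and a cell $Q$, put
\[
F_Q=(\delta_1\pi_2v^1+\delta_2\pi_1v^2)_Q=\int_Q\ddiv v,\qquad
\eta_Q=(\delta_1\delta_2v)_Q=v_{SW}-v_{SE}+v_{NE}-v_{NW}.
\]
Both depend only on the corner values. Let $\sigma_Q$ equal $1$ on the south and
north triangles of $Q$, and $-1$ on the east and west triangles. For any position
of the center, $1$ and $\sigma_Q$ are orthonormal in $L^2(Q)$.

\begin{lemma}\label{lem:cell}
Let the center of $Q$ be its midpoint plus $\frac12(s,t)$, with
$|s|,|t|\le\frac12$. Then
\[
\int_Q\sigma_Q\ddiv v=\tfrac12(s\eta_Q^2-t\eta_Q^1).
\]
Given the corner values, exactly one value at the center makes $\ddiv v$ a
combination of $1$ and $\sigma_Q$. It is a uniformly bounded linear function of
the corner values, and it reproduces affine fields.
\end{lemma}

\begin{proof}
Map $Q$ to $[-1,1]^2$, so that the center is $(s,t)$ and the integral is doubled.
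Subtracting an affine field, we may assume that $v=\frac14\eta\,x_1x_2$ at the
corners. Let $z$ be the value at the center. The south, north, west, and east
triangles have areas $1+t$, $1-t$, $1+s$, and $1-s$. The divergence on them is
\[
-\frac{\eta^1}4+\frac{s\eta^2/4+z^2}{1+t},\quad
\frac{\eta^1}4+\frac{s\eta^2/4-z^2}{1-t},\quad
-\frac{\eta^2}4+\frac{t\eta^1/4+z^1}{1+s},\quad
\frac{\eta^2}4+\frac{t\eta^1/4-z^1}{1-s},
\]
where superscripts denote components. The signed sum of the four integrals is
$s\eta^2-t\eta^1$. Equating the first two values determines $z^2$, and equating
the last two determines $z^1$. If $\eta=0$, then $z=0$.
\end{proof}

For $|c^+|,|c^-|\le1$, the choice
\begin{equation}\label{eq:center}
s=2\rho(c^--c^+),\qquad t=-2\rho(c^++c^-)
\end{equation}
gives
\begin{equation}\label{eq:program}
\int_Q\sigma_Q\ddiv v=\rho\big[c^+(\eta_Q^1-\eta_Q^2)+c^-(\eta_Q^1+\eta_Q^2)\big].
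\end{equation}
So each cell can impose one linear equation of our choice on the two numbers
$\eta_Q^1\mp\eta_Q^2$. When all $F_Q$ vanish, these numbers are the diagonal
differences of a potential. For a function $\chi$ on vertices, write
\[
\Delta_Q^+\chi=\chi_{NE}-\chi_{SW},\qquad\Delta_Q^-\chi=\chi_{NW}-\chi_{SE}.
\]

\begin{lemma}\label{lem:pot}
Let $D$ be a rectangle of cells at distance at least $2$ from $\partial\Omega$.
\begin{enumerate}
\item[(a)] For any $\chi$ on the vertices of $D$, there are vertex values of $v$
that vanish on $\partial\Omega$, are bounded by $Cm^2\max|\chi|$, and satisfy
$F_Q=0$ for all $Q$ and $\eta_Q^1\mp\eta_Q^2=\Delta_Q^\pm\chi$ for $Q\subset D$.
\item[(b)] For any $v\in V_{h,1}$, there is $\chi$, linear in $v$ and computable
in $O(m^2)$ operations, with
\[
|\eta_Q^1\mp\eta_Q^2-\Delta_Q^\pm\chi|\le8\sum_{Q'\subset D}|F_{Q'}|
\qquad(Q\subset D).
\]
\end{enumerate}
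\end{lemma}

\begin{proof}
(a) Extend $\chi$ by zero. On the cell with southwest corner $(j,i)$, let
$\psi=\sum_{j'\le j,\,i'\le i}\chi(j',i')$. Reset $\psi$ to zero on the cells that
touch $\partial\Omega$ or lie outside $\Omega$. We still have
$\delta_1\delta_2\psi=\chi$ at the vertices of $D$. Put
$v=(\delta_2\pi_1\psi,-\delta_1\pi_2\psi)$. Then $v=0$ on $\partial\Omega$ and
$F=0$. On $D$ we have $\eta=(\delta_2\pi_1\chi,-\delta_1\pi_2\chi)$, which is the
claim.

(b) Color the vertices like a checkerboard. The cell diagonals that join vertices
of one color form a connected plane graph. Its bounded faces are the diamonds
around the interior vertices of the other color. Give the edge from $SW$ to $NE$
of each cell the value $\eta^1-\eta^2$, and the edge from $SE$ to $NW$ the value
$\eta^1+\eta^2$. The counterclockwise circulation around a diamond is
\[
2(\delta_1\pi_2\eta^1+\delta_2\pi_1\eta^2)=2\delta_1\delta_2F .
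\]
Define $\chi$ by summing along a spanning tree of each graph. The discrepancy on
any other edge is, up to sign, the sum of the circulations of the diamonds
enclosed by its fundamental cycle. Each $F_{Q'}$ occurs in at most four of them.
\end{proof}

The next lemma prevents the bubbles from relaxing the constraints. Call a cell
\emph{skew} if its center is given by \eqref{eq:center} with
$\{|c^+|,|c^-|\}=\{1,\frac12\}$. Let $P_0$ be the $L^2$ projection onto $Q_h$.

\begin{lemma}\label{lem:bubble}
Let $K$ be a rectangle of cells of bounded size that contains a skew cell. Let all
its centers satisfy $|s|,|t|\le4\rho$. Then
\[
\|\ddiv v_b\|_{L^2(K)}\le C\|(I-P_0)\ddiv v_b\|_{L^2(K)}\qquad(v_b\in V_b).
\]
\end{lemma}

\begin{proof}
Consider a triangle $T$ with vertices $x_i$, barycentric coordinates $\varphi_i$,
and angles with cotangents $\gamma_i$. On $T$, write
$v_b=\sum_ky_k\varphi_i\varphi_j\nabla\varphi_k$, where $\{i,j,k\}=\{1,2,3\}$.
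Then
\begin{equation}\label{eq:bubble}
\ddiv v_b(x_i)=(y_j+y_k)\nabla\varphi_j\cdot\nabla\varphi_k
=-\frac{(y_j+y_k)\gamma_i}{2|T|}.
\end{equation}
At most one $\gamma_i$ vanishes, so the vectors $y$ for which $\ddiv v_b$ is
constant on $T$ form a line. Since
$\gamma_1\gamma_2+\gamma_2\gamma_3+\gamma_3\gamma_1=1$, this line is spanned by
\[
y_k=1-2\gamma_i\gamma_j .
\]
For a right isosceles triangle these entries are $\pm1$. We choose $\rho_0$ so
small that they never vanish.

Suppose that $\ddiv v_b$ is constant on every triangle of $K$. Map the skew cell
to $[-1,1]^2$, with center $(s,t)$, and put $r^2=s^2+t^2$. The south triangle has
cotangents $(1\pm s)/(1+t)$ at its base and $(2t+r^2)/(2+2t)$ at its apex. The
outward normal coefficient of the bubble on the edge $e_k$ opposite $x_k$ is
$-y_k|e_k|/(2|T|)$. Hence the outward coefficient on the right interior edge,
divided by the length of that edge, is
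\[
\Theta(s,t)=\frac{1-s^2+s(2t+r^2)}{1-s^2-s(2t+r^2)}
\]
times the same quantity on the left interior edge. Now go once around the center.
The outward normal changes sign four times. So either $v_b=0$ on the cell, or
\[
\Theta(s,t)\,\Theta(-s,-t)\,\Theta(t,-s)\,\Theta(-t,s)=1 .
\]
Put $a_s=1-s^2$ and $Z_s=a_s^2+4s^2t^2-s^2r^4$, and define $a_t$ and $Z_t$ by
exchanging $s$ and $t$. The product equals
\[
\frac{(Z_s+4st\,a_s)(Z_t-4st\,a_t)}{(Z_s-4st\,a_s)(Z_t+4st\,a_t)} .
\]
Its numerator minus its denominator is
\[
8st(a_sZ_t-a_tZ_s)=8st(s^2-t^2)\big(a_sa_t+(s^2-t^2)^2\big).
\]
By \eqref{eq:center},
$st(s^2-t^2)=64\rho^4c^+c^-\big((c^-)^2-(c^+)^2\big)$, which is nonzero for a skew
cell. Thus $v_b=0$ on that cell.

In any triangle of $K$, if one of the three coefficients vanishes, then all three
do. Hence $v_b=0$ on $K$. The right-hand side of the asserted inequality is
therefore a norm on the bubble coefficients of $K$. It depends continuously on
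the centers, which range over a compact set. This gives a uniform constant.
\end{proof}

\subsection{A System of Four-Point Equations}

We next rewrite $Gx=b$ as a system with at most one equation for each unit square
of a grid. For a function $U$ on $\{0,\dots,n\}^2$, put
\[
U_1(j,i)=U(j+1,i)-U(j,i),\qquad U_2(j,i)=U(j,i+1)-U(j,i),
\]
and $U_{12}(j,i)=U_1(j,i+1)-U_1(j,i)=U_2(j+1,i)-U_2(j,i)$. For a vertical segment
$J$, let $w_J(i)=1+\sum_IG_{IJ}$, where the sum is over the horizontal segments
at heights less than $i$. Then $\frac12\le w_J(i)\le\frac32$. For each
$P=(j,i)\in\{0,\dots,n-1\}^2$, define
\[
E_P(U)=\begin{cases}
0&\text{if $P$ is an end of a vertical segment},\\
U_2(j+1,i)&\text{if $P$ is the left end of a horizontal segment},\\
U_2(j,i)&\text{if $P$ is the right end of a horizontal segment},\\
U_{12}(j,i)-\dfrac{G_{IJ}}{w_J(i)}U_1(j,i)&\text{if $P$ lies on both $I$ and $J$},\\
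U_{12}(j,i)&\text{otherwise}.
\end{cases}
\]
The parity conditions of a layout make these cases disjoint. Except in the first
case, $E_P$ is a combination of the four values at the corners of the square
$P+[0,1]^2$. Its coefficients sum to zero and have modulus at most $2$, and one
of them has modulus $1$. Put $b_P=b_I$ if $P$ is the right end of $I$, and
$b_P=0$ otherwise.

\begin{lemma}\label{lem:plaq}
\begin{enumerate}
\item[(a)] If $b=Gx$, there is $U$ with $E_P(U)=b_P$ for all $P$ and
$\max|U|\le4|x|_1$.
\item[(b)] Suppose that $|E_P(U)-b_P|\le R$ for all $P$. For
$J=\{j\}\times\{i_0,\dots,i_1\}$, put $x_J=U_1(j,i_0+1)$. Then
$|Gx-b|_1\le Cn^3R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U=0$ for $i=0$ and for $j=0$, and prescribe $U_{12}$ as follows. It is
$x_J$ at the lower end of $J$, $G_{IJ}x_J$ where $J$ meets $I$, and
$-w_J(i_1)x_J$ at the upper end of $J$. It is $-b_I$ at the right end of $I$, and
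zero everywhere else. Then $\max|U|\le\sum|U_{12}|\le4|x|_1$.

The values of $U_{12}$ on each segment sum to zero. In odd columns and odd rows,
$U_{12}$ vanishes off the segments of that column or row. Summing up a column
gives $U_1(j,i)=w_J(i)x_J$ for $(j,i)\in J$ with $i>i_0$. Summing along a row
gives $U_2(j_0+1,i)=0$ and $U_2(j_1,i)=b_I$ for
$I=\{j_0,\dots,j_1\}\times\{i\}$. So all equations hold.

(b) At an interior point of $J$, we have
$E_P(U)=U_1(j,i+1)-\frac{w_J(i+1)}{w_J(i)}U_1(j,i)$. Thus $U_1(j,i)/w_J(i)$
changes by at most $2R$ per step, and it stays within $2nR$ of $x_J$. Where $J$
meets $I$, it follows that
\[
|U_{12}-G_{IJ}x_J|\le R+2nR|G_{IJ}| .
\]
At the other interior points of $I$, $|U_{12}|\le R$. The sum of $U_{12}$ over
the interior of $I$ is $U_2(j_1,i)-U_2(j_0+1,i)$, which is within $2R$ of $b_I$.
Hence
\[
|(Gx-b)_I|\le R\,\#I+2nR\sum_J|G_{IJ}| .
\]
Sum over $I$, using $\sum_I\#I\le n^2$ and $\sum_{I,J}|G_{IJ}|\le n^2$.
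\end{proof}

\subsection{Construction of the Mesh}

Let $m$ be the least multiple of $8$ with $m\ge4n+9$. The \emph{block} of a vertex
is the union of the four cells around it. We use the blocks of the vertices
\[
z_{ji}=(4j+4,4i+6)\quad(0\le i,j\le n),\qquad
o_P=(4j+6,4i+8)\quad(P=(j,i),\ 0\le i,j<n).
\]
They have disjoint interiors and lie in $D=[3,4n+5]\times[5,4n+7]$. The points
$z_{ji}$ and $o_P$ are congruent to $(0,2)$ and $(2,0)$ modulo $4$. So no cell of
these blocks is cut by a diagonal of the coarse grid of side $4$. Each corner of
the block of $o_P$ is also a corner of the block of one $z_{j'i'}$, where
$(j',i')$ is the corresponding corner of $P+[0,1]^2$. No other vertices are
shared between blocks.

For each cell, we choose a form
$e_Q(\chi)=c_Q^+\Delta_Q^+\chi+c_Q^-\Delta_Q^-\chi$ with $|c_Q^\pm|\le1$, and we
place its center by \eqref{eq:center}.
\begin{itemize}
\item If $Q$ lies in the block of $z_{ji}$, and $y$ is the corner of the block
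that belongs to $Q$, then $e_Q(\chi)=\chi(y)-\chi(z_{ji})$.
\item Suppose that $E_P\ne0$. Number the cells $Q_1,\dots,Q_4$ of the block of
$o_P$ counterclockwise. The vertices of $Q_k$ are $o_P$, a corner $y_k$ of the
block, and two midpoints $n_k,n_{k+1}$ of sides of the block, with $n_5=n_1$. Let
$c_k$ be the coefficient in $\frac12E_P$ of the corner that corresponds to $y_k$.
Put
\[
e_{Q_k}(\chi)=c_k\big(\chi(y_k)-\chi(o_P)\big)+\chi(n_{k+1})-\chi(n_k).
\]
\item For all other cells, $e_Q=0$.
\end{itemize}
This is a $\rho$-perturbed criss-cross mesh. Since $\sum_kc_k=0$,
\begin{equation}\label{eq:loop}
\sum_{k=1}^4e_{Q_k}(\chi)=\sum_{k=1}^4c_k\chi(y_k).
\end{equation}
Define $g_b=\frac\rho2b_P\sigma_{Q_1}$ on the cell $Q_1$ of the block of each
$o_P$ with $E_P\ne0$, and $g_b=0$ elsewhere. Then part (a) of the proposition
holds.

\begin{proof}[Proof of part (b)]
Let $b=Gx$, and take $U$ from Lemma~\ref{lem:plaq}(a). Set $\chi=U(j,i)$ at
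$z_{ji}$ and at the four corners of its block. For each $P$ with $E_P\ne0$, set
$\chi(o_P)=\chi(n_1)=0$. Then choose $\chi(n_2)$, $\chi(n_3)$, $\chi(n_4)$ in turn
so that $e_{Q_1}=b_P/2$ and $e_{Q_2}=e_{Q_3}=0$. By \eqref{eq:loop}, $e_{Q_4}=0$
as well. Let $\chi=0$ at the remaining vertices. Then $\max|\chi|\le C|x|_1$.

Define $v_x$ at the vertices by Lemma~\ref{lem:pot}(a), and at the centers by
Lemma~\ref{lem:cell}. On each cell, $F_Q=0$ and \eqref{eq:program} give
$\ddiv v_x=\rho\,e_Q(\chi)\sigma_Q=g_b$. The nodal values are at most
$Cn^2|x|_1$, and there are $O(n^2)$ cells. Hence $\|\nabla v_x\|\le Cn^3|x|_1$.
\end{proof}

\begin{proof}[Proof of part (c)]
If $E_P\ne0$, the block of $o_P$ contains a skew cell, because some $|c_k|$
equals $\frac12$. Also, $E_P\ne0$ for every $P$ in an even column. So $D$ is
covered, with bounded overlap, by rectangles to which Lemma~\ref{lem:bubble}
applies. Since $(I-P_0)\ddiv v_b=(I-P_0)(\ddiv v-g_b)$, we get
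$\|\ddiv v_b\|_{L^2(D)}\le C\|\ddiv v-g_b\|$. Therefore
\[
R:=\|\ddiv v_l-g_b\|_{L^1(D)}\le Cn\|\ddiv v-g_b\| .
\]
The function $g_b$ has mean zero on each cell, so $\sum_{Q\subset D}|F_Q|\le R$
for the field $v_l$. Take $\chi$ from Lemma~\ref{lem:pot}(b). By
\eqref{eq:program},
\[
\Big|e_Q(\chi)-\rho^{-1}\int_Q\sigma_Qg_b\Big|\le CR\qquad(Q\subset D).
\]
Put $U(j,i)=\chi(z_{ji})$. The cells around $z_{ji}$ show that $\chi$ is within
$CR$ of $U(j,i)$ at the corners of that block. Then \eqref{eq:loop} gives
$|E_P(U)-b_P|\le CR$ for all $P$. Let $Xv$ be the vector defined from $U$ in
Lemma~\ref{lem:plaq}(b). It is linear in $v$ and does not depend on $b$, and
\[
|GXv-b|_1\le Cn^3R\le Cn^4\|\ddiv v-g_b\| .
\]
The centers, $g_b$, and $Xv$ are each obtained with a bounded number of
operations per cell.
\end{proof}

\section{Proof of Proposition~\ref{prop:nolock}}\label{app:B}

The argument is the classical macroelement construction for the bilinear-constant
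pair (compare \cite{JP}). By Definition~\ref{def:mesh}, the mesh refines the
unperturbed criss-cross mesh with cells of side $4h$. It is enough to construct
$\Pi u$ on that mesh. Group its cells into $2\times2$ macro squares $K$.

At the corners of $K$, let $\Pi u=u$. At the midpoint of each side, let the
tangential component be the average of its values at the two ends. Choose the
normal component there so that $\Pi u$ and $u$ have the same flux through that
side. Denote the integrals of $\ddiv\Pi u$ over the four cells by $F_{NE}$,
$F_{NW}$, $F_{SW}$, and $F_{SE}$. Their sum is $\int_K\ddiv u$. The combination
$F_{NE}+F_{SW}-F_{NW}-F_{SE}$ involves only second differences of the tangential
components along the four sides, so it vanishes.

The value $z$ at the midpoint of $K$ enters $F_{NE}-F_{SW}$ through $z^1+z^2$,
and $F_{NW}-F_{SE}$ through $z^1-z^2$. Choose $z$ so that both differences vanish.
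All four integrals are then equal. Finally, define the values at the centers by
Lemma~\ref{lem:cell} with $s=t=0$. This makes $\ddiv\Pi u$ constant on each cell.
Hence $\ddiv\Pi u$ is the mean of $\ddiv u$ on each $K$.

The field $\Pi u$ is continuous and vanishes on $\Gamma_c$. On each $K$, the map
$\Pi$ is linear, is bounded on $H^2(K)^2$, and reproduces affine fields. The
Bramble--Hilbert lemma gives $\|\nabla(u-\Pi u)\|\le Ch|u|_{H^2}$. The Poincar\'e
inequality gives $\|\ddiv(u-\Pi u)\|\le Ch|\ddiv u|_{H^1}$. These two bounds prove
the proposition.\qed

\end{document}
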